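# The price of discarding the jumps: local volatility estimation from the continuous part of a jump-diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** One proposed way to estimate the local volatility of a jump-diffusion is to reconstruct its continuous part and work on that path alone. We study how far this can go with $n$ observations on a fixed horizon. Under smoothness and ellipticity alone, no such estimator is consistent, even for compound Poisson jumps. If the volatility is increasing, with slope bounded below on a well visited interval around the starting point, and the jumps have activity at most $r\in(0,2]$, the sampled continuous part allows no rate better than $n^{-1/(2+r)}$. We attain this rate when the volatility has $s\ge\max(3,4/r)$ bounded derivatives. If in addition $r<1$, it is also the minimax rate for increments thresholded at $n^{-\varpi}$, with $\varpi<1/2$ close enough to $1/2$. The unfiltered data are polynomially more accurate whenever $1/s<r<\sqrt2$.

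## 1 Introduction

Consider the model
$$dX_t=a(X_t)\,dt+\sigma(X_t)\,dW_t+dJ_t,\qquad X_0=0,\quad t\in[0,1],\tag{1.1}$$
where $W$ is a Brownian motion and $J$ is an independent pure jump Lévy process. It is observed at the times $t_i=i/n$. We write $c=\sigma^2$ and call $Y=X-J$ the continuous part. Given a threshold $u_n\to0$, the usual proxy for $Y$ is the filtered path
$$\hat Y_{t_i}=\sum_{l<i}(X_{t_{l+1}}-X_{t_l})\,1\{|X_{t_{l+1}}-X_{t_l}|\le u_n\}.$$
Such models describe short rates and log prices, and it is tempting to clean these series of their jumps before studying the volatility.

Without jumps, Florens-Zmirou (1993) estimates $c$ by a kernel method. Hoffmann (1999) obtains the minimax rate $n^{-s/(2s+1)}$ for smoothness $s$. With jumps, $c$ is estimated by Bandi and Nguyen (2003), Mancini and Renò (2011), Schmisser (2013) and Kim, Park and Wang (2021). González Cázares and Ivanovs (2021) study the recovery of the Brownian part of a Lévy process.

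The closest lower bounds known to us concern unfiltered data. Jacod and Reiß (2014) obtain $(n\log n)^{-(2-r)/2}$ for integrated volatility when the jump activity is $r>1$. Liu (2026) obtains $n^{-1/4}\vee n^{-(2-r)/4}$ for leverage and volatility of volatility.

Our starting point is the manuscript [S]. It proposes to estimate the continuous path first, and then to estimate $c$ from that path. Its estimators (3.3) and (3.10) are functions of $\hat Y$ alone. We ask what the best function of $\hat Y$ can do, and what could be done if the filter returned $Y$ exactly. We know of no earlier rates for either experiment.

1. Under the assumptions of [S], no function of $Y$ or $\hat Y$ is consistent at the visited points (Theorem 3.1).
2. For increasing volatility with slope bounded below, no function of the sampled $Y$ beats $n^{-1/(2+r)}$, however smooth $c$ is. The same holds for $\hat Y$ if $u_n\le n^{-1/(2+r)}$ (Theorem 3.2).
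3. In that class, if $s\ge3$, $rs\ge4$ and the occupation density is bounded below, the sampled $Y$ attains this rate. It also recovers the discarded value $J_t$ at the same rate, when $X_t$ lies in the estimation interval (Theorem 3.3). For $r<1$ and suitable thresholds, $\hat Y$ attains the rate for $c$ too (Proposition 3.6).

For three derivatives and arbitrary Lévy jumps, as in [S], a perfect filter thus gives exactly $n^{-1/4}$ in the increasing class. For jumps of finite variation it gives at best $n^{-1/3}$, whereas the unfiltered data give $n^{-3/7}$.

The loss has a simple cause. The spot variance of $Y$ is $c(Y+J)$, so a translation of $c$ can be offset by changing a single jump. Jumps of size $\varepsilon$ can arrive after a time $\varepsilon^r$. The observations made before then locate $c$ with precision $(n\varepsilon^r)^{-1/2}$, which equals $\varepsilon$ at $\varepsilon=n^{-1/(2+r)}$.

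The harder fact is that nothing more is lost far from the starting point, after an unbounded number of unseen jumps. To prove it, we look for the transformation of the spot variance whose difference from $Y$ has increments unrelated to those of $Y$.

## 2 Assumptions and preliminary results

Fix an integer $s\ge3$, an index $r\in(0,2]$ and a constant $A$. We take $A$ large enough, depending on $s$, for the classes below to contain our explicit examples. Let $\nu$ be the Lévy measure of $J$. If $r\le1$, $J$ is the sum of its jumps. If $r>1$, the jumps of size at most one are compensated.

**Assumption 2.1 (class $\Theta$).** The drift is Lipschitz and $|a|\le A$. We have $1/A\le c\le A$, and $c$ has $s$ continuous derivatives bounded by $A$. Moreover $\int(|z|^r\wedge1)\,\nu(dz)\le A$.

**Assumption 2.2 (class $\Theta^+$).** In addition, $c$ is nondecreasing on $\mathbb R$ and $c'\ge1/A$ on $[-3,3]$.

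As is usual on a fixed horizon, we require the path to visit the region of interest.

**Definition 2.3.** For $\lambda>0$, let $\Omega_\lambda$ be the event that $\int_0^11_I(X_t)\,dt\ge\lambda|I|$ for every interval $I\subset[-3,3]$. An error $\mathcal E_n$ *has rate $\rho_n$* over a class of models if
$$\lim_{R\to\infty}\limsup_n\ \sup\ \mathbb P(\Omega_\lambda,\ \mathcal E_n>R\rho_n)=0,$$
the supremum being over the class.

Our notation is as follows.

- $\varepsilon=n^{-1/(2+r)}$, $V_t=c(X_t)$ and $\Delta_iZ=Z_{t_{i+1}}-Z_{t_i}$.
- $\mathbb E_\tau$ is conditional expectation given $\mathcal F_\tau$.
- Constants $C$ may depend on $s,r,A,\lambda$. Estimates are uniform over the class and hold for large $n$.

For a stopping time $\tau$ and $v\le1$, with suprema over $t\in[\tau,\tau+v]$, we have
$$\mathbb E_\tau[\sup|J_t-J_\tau|^r\wedge1]+\mathbb E_\tau[\sup|X_t-X_\tau|^2\wedge1]\le Cv,\tag{2.1}$$
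$$\mathbb E_\tau\sup|Y_t-Y_\tau-\sigma(X_\tau)(W_t-W_\tau)|^2\le Cv^2.\tag{2.2}$$
For $r\le1$, the bound on $J$ is subadditivity. For $r>1$, remove the large jumps and use the Burkholder–Davis–Gundy inequality. The other bounds follow from Doob's inequality, since $\sigma$ is bounded and Lipschitz.

The next proposition is our benchmark for unfiltered data. It uses the cosine statistic of Todorov and Tauchen (2012), and we claim no novelty for it.

**Proposition 2.4.** *Let $r<2$ and $|x|\le1$. From $(X_{t_i})$ one can estimate $c(x)$ with rate $n^{-s/(2s+1)}\vee n^{r/2-1}$ over $\Theta$.*

*Proof.* Put $g=\exp(-c/2)$. By (2.1), (2.2) and the independence of $W$ and $J$,
$$\mathbb E_{t_i}\cos(\sqrt n\,\Delta_iX)=g(X_{t_i})+O(n^{-1/2}+n^{r/2-1}).$$
Let $b=n^{-1/(2s+1)}$ and $I_j=[x+2jb,x+(2j+1)b]$ for $1\le j\le s$. From the middle third of $I_j$, the next observation falls in $I_j$ with probability at least $1/2$. Apply Lemma 5.1 with $\eta=2/n$. On $\Omega_\lambda$, up to a vanishing probability, every $I_j$ then contains $N_1=\lfloor\lambda nb/30\rfloor$ of the points $X_{t_i}$, $i<n$. Keep the first $N_1$ in each.

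Fit a polynomial of degree less than $s$ whose average on each group equals the corresponding average of the cosines. If a polynomial has all $s$ averages bounded by one, it is bounded by one somewhere in each $I_j$. Lagrange's formula then bounds it by $C$ on $[x,x+(2s+1)b]$. So the fit exists and is unique.

Comparing the fit with the Taylor polynomial of $g$ gives an error $O_P(b^s+N_1^{-1/2}+n^{r/2-1})$ at $x$. Finally, clip to $[\exp(-A/2),1]$ and apply $-2\log$. ∎

## 3 Estimation of the diffusion coefficient from the continuous part

### 3.1 The case of finite activity

Without Assumption 2.2, one discarded jump is enough to prevent consistency.

**Theorem 3.1.** *Let $x\in(0,1]$. There are two models in $\Theta$ with zero drift, the same compound Poisson jump law and $c_0(x)\ne c_1(x)$, and a coupling of them, such that on an event of positive probability:*

- *both paths belong to $\Omega_\lambda$, for some fixed $\lambda>0$;*
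- *their continuous parts coincide on $[0,1]$;*
- *for any $u_n\to0$, their filtered paths coincide for all large $n$.*

*Hence no function of $(Y,\hat Y)$ is consistent for $c(x)$ on $\Omega_\lambda$ in both models.*

*Proof.* Take a smooth $c_0$ satisfying Assumption 2.1, equal to $1$ on $(-\infty,x/2]$, with $c_0(x)>1$. Put $c_1=c_0(\cdot-1)$ and $\nu=\delta_2+\delta_3$. Use the same Brownian motion and the same jumps in both models, except that the sizes $2$ and $3$ are exchanged at the first jump.

Consider the event on which:

- there is exactly one jump, at a time $\tau<1/2$, and it has size $2$ in model 0;
- $W<x/2$ on $[0,\tau]$;
- $X^0$ covers $[-5,5]$ after $\tau$.

It has positive probability. On it, $X^0=X^1=W$ before $\tau$, and $X^1=X^0+1$ from $\tau$ on, by pathwise uniqueness. Thus $Y^0=Y^1$. Only one observed increment differs, and for large $n$ both filters remove it.

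The occupation density of a nondegenerate scalar diffusion is continuous, and positive in the interior of its range. Taking $\lambda$ small gives the first property on a subevent of positive probability. ∎

**Remark.** Both models satisfy the hypotheses of Theorem 3.4 of [S], so that theorem cannot hold as stated. Its proof treats $Y$ as a diffusion with variance $c(Y)$, whereas the variance is $c(Y+J)$. Estimators that evaluate the kernel at $X$ itself are not affected.

### 3.2 The case of infinite activity

In $\Theta^+$ the spot variance is a one-to-one function of the state on $[-3,3]$, which excludes the example above. A quantitative obstruction remains.

**Theorem 3.2.** *Let $|x|\le1$, $t\in(0,1)$ and $0<u_n\to0$, and put*
$$\rho_n=\min\{n^{-1/(2+r)},\ (nu_n^r)^{-1/2}\}.$$
*There is $\gamma>0$ such that, for all sufficiently small $\lambda>0$,*
$$\liminf_n\ \inf_{\hat c}\ \sup_{\Theta^+}\ \mathbb P\big(\Omega_\lambda,\ |\hat c-c(x)|\ge\gamma\rho_n\big)>0.$$
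*The infimum is over all functions of $(Y_{t_i})$, $(\hat Y_{t_i})$, the jump times and $\nu$. The same bound holds for estimating $J_t$ on $\Omega_\lambda\cap\{|X_t|\le1\}$.*

Taking $u_n\le\varepsilon$ gives the lower bound $\varepsilon$, in particular for estimators that use only $(Y_{t_i})$.

*Proof.* We make two paths coalesce by modifying one jump. This is a standard device for coupling Lévy processes; see Schilling and Wang (2011).

*Step 1: the two models.* Put
$$c_\theta(y)=3+\arctan(y-\theta),\qquad a_\theta=c_\theta'/4.$$
Let $z=\max(\varepsilon,2u_n)$ and $\vartheta=\alpha(nz^r)^{-1/2}$, where $\alpha\in(0,1)$ is chosen below. Then $\alpha\rho_n/2\le\vartheta\le z$.

Let $\nu$ give mass $z^{-r}/4$ to each of $\pm z$ and $\pm(z+\vartheta)$. It is symmetric, and its $r$th and second absolute moments are at most $4$. We compare $\theta=0$ and $\theta=\vartheta$ with this common $\nu$. The first jump time $\tau$ is exponential with mean $z^r\to0$.

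*Step 2: before the first jump.* Let $\Lambda'=c_0^{-1/2}$. Between jumps, $\Lambda(X-\theta)$ is a Brownian motion. The transition density from $y$ to $y'$ in time $v$ is therefore
$$\Lambda'(y'-\theta)\,\varphi_v\big(\Lambda(y'-\theta)-\Lambda(y-\theta)\big),$$
where $\varphi_v$ is the $N(0,v)$ density. Its score in $\theta$ is bounded by $C(1+(y'-y)^2/v)$, so each transition has Fisher information at most $C$.

Given $\tau$, the vector $\mathbf X=((X_{t_i})_{t_i<\tau},X_{\tau-})$ thus has information at most $C(n\tau+1)$. Integrating the score over $\theta$, its two laws are at total variation distance at most $C\vartheta\sqrt{n\tau+1}$. The expectation of this bound is at most $C\alpha$.

*Step 3: the coupling.* Use the same jump times in both models. Couple $\mathbf X^0$ and $\mathbf X^\vartheta$ maximally given $\tau$, and fill in the paths with their respective bridges. At time $\tau$, exchange the sizes $z\leftrightarrow z+\vartheta$ and $-z-\vartheta\leftrightarrow-z$. After $\tau$, use the same Brownian increments and the same jumps.

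Let $E$ be the event that $\tau\le t/2$, $|X^0_\tau|\le1/2$ and the first jump of $X^0$ is $z$ or $-z-\vartheta$. Then $\mathbb P(E)\to1/2$. On $E\cap\{\mathbf X^0=\mathbf X^\vartheta\}$, pathwise uniqueness gives
$$X^\vartheta=X^0+\vartheta,\qquad J^\vartheta=J^0+\vartheta\qquad\text{on }[\tau,1].$$
So the sampled continuous parts coincide.

The increments of $X$ also coincide, except the one containing $\tau$. With probability tending to one, that interval contains no other jump, and $\max_i|\Delta_iY|<z/2$ in both models. Both filters then remove that increment, and the filtered paths coincide.

*Step 4: conclusion.* By Lemma 5.2 there are $p,\lambda>0$, independent of $\alpha$, with the following property. Given $E$, with probability at least $p$, we have $|X^0_t|\le1/2$ and the occupation density of $X^0$ during $[\tau,t]$ is at least $\lambda$ on $[-4,4]$. If the coupling has succeeded, both paths then lie in $\Omega_\lambda\cap\{|X_t|\le1\}$.

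For small $\alpha$ and large $n$, all these events hold together with probability at least $p/4$. On their intersection the data are identical, the values of $c(x)$ differ by at least $\vartheta/5$, and those of $J_t$ differ by $\vartheta$. In one of the two models, any estimator therefore errs by at least $\vartheta/10$ on the stated event, with probability at least $p/8$. ∎

The next theorem shows that this is the only loss when $c$ is smooth enough.

**Theorem 3.3.** *Let $rs\ge4$, $\lambda>0$ and $t\in(0,1)$. There are estimators $\hat c$ and $\hat J_t$, computed from $(Y_{t_i})$ and $s,r,A,\lambda$, such that*
$$\sup_{|x|\le1}|\hat c(x)-c(x)|\qquad\text{and}\qquad|\hat J_t-J_t|\,1\{|X_t|\le1\}$$
*have rate $n^{-1/(2+r)}$ over $\Theta^+$.*

**The estimator.** Divide time into *windows* of length $d=\lfloor\sqrt n\rfloor/n$. Group these into *blocks* $B_0,B_1,\dots$ of length $\ell^2=d\lceil\varepsilon^r/d\rceil$. Put $h=\varepsilon^{1/s}$. Then
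$$\ell^2\asymp\varepsilon^r,\qquad d\asymp\varepsilon\ell\asymp n^{-1/2},\qquad\varepsilon\le\ell\le2h^2.\tag{3.1}$$
The last inequality is where $rs\ge4$ is used.

On each window, let $\hat V$ be the average of $Z_i=n(\Delta_iY)^2$ over that window. Functions of such spot estimates are studied by Jacod and Rosenbaum (2013).

Let $\langle\cdot\rangle_B$ denote the average over the left endpoints of the sampling intervals in $B$. *Pair* $j\ge1$ consists of $B_{2j-1}$ and $B_{2j}$, and starts at $T_j=(2j-1)\ell^2$. We use only pairs contained in $[0,1]$. Write $\nabla_j=\langle\cdot\rangle_{B_{2j}}-\langle\cdot\rangle_{B_{2j-1}}$.

Let $\mathcal C$ be the set of $F\in C^s(\mathbb R)$ with $|F(0)|\le A'$, $F'\ge1/A'$ and $|F^{(i)}|\le A'$ for $1\le i\le s$. Choose $A'=A'(A,s)$ so that the inverse of $c|_{[-3,3]}$ always has an extension $F^*\in\mathcal C$. By the Kolmogorov–Tikhomirov entropy bound, $\mathcal C$ contains an $\varepsilon$-net $\mathcal N$ for the norm of $C^1[0,A]$ with
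$$\log|\mathcal N|\le C\varepsilon^{-1/(s-1)}\le Ch^{-3/2}.$$

While $|X|\le3$ we have $F^*(V)-Y=J$, which is independent of $W$. This suggests the bounded score
$$\zeta_j(F)=\psi\Big(\frac{\nabla_j(F(\hat V)-Y)}{\varepsilon}\Big)\,\psi\Big(\frac{\nabla_jY}{\ell}\Big),\qquad\psi=\arctan.$$

Divide $[0,\infty)$ into *cells* of length $w\ell$, where $w$ is a large constant fixed in Step 1 below. Let $U_j$ be the value of $\hat V$ on the window ending at $T_j$, and assign pair $j$ to the cell containing $U_j$. In each cell, *retain* only the first $N=\lfloor\lambda/\ell\rfloor$ pairs. These choices are $\mathcal F_{T_j}$-measurable.

A *run* $\mathcal R$ is a set of consecutive cells, and $\sum_{\mathcal R}$ is the sum over its retained pairs. Let $\hat F$ minimize over $\mathcal N$ the criterion
$$Q(F)=\varepsilon^{-1}\big|\langle F(\hat V)-Y\rangle_{B_0}\big|+\ell\,\max_{\mathcal R}\Big|\sum_{\mathcal R}\zeta_j(F)\Big|.$$
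The maximum is over runs in which every cell has a left endpoint $v$ with $|F(v)|\le2$. Finally, with $B$ the block containing $t$, set
$$\hat c=\hat F^{-1},\qquad\hat J_t=\langle\hat F(\hat V)-Y\rangle_B.$$

We need two lemmas. For $F\in\mathcal C$, write $D(y)=F(c(y))-y$. Put $\chi_i=n(\Delta_iW)^2-1$.

**Lemma 3.4.** *On a window starting at $v$, we have $\mathbb E_v(\hat V-V_v)^2\le Cd$. If $B\subset[T,T+2\ell^2]$ is a block and $y=X_T$, then*
$$\langle F(\hat V)-Y\rangle_B=\langle J+D(X)\rangle_B+F'(c(y))c(y)\langle\chi\rangle_B+R_B,\qquad\mathbb E_T|R_B|\le C\varepsilon\ell.$$

*Proof.* By (2.2) and the boundedness of the coefficients,
$$\mathbb E_{t_i}|Z_i-V_{t_i}(1+\chi_i)|\le Cn^{-1/2},\qquad\mathbb E_{t_i}Z_i^2\le C.\tag{3.2}$$
So the window average of $Z_i-V_{t_i}$ has second moment at most $Cd$. Together with (2.1), this gives the first claim.

Expand $F(\hat V)$ and each $F(V_{t_i})$ around $V_v$. Up to $O(d)$ in $L^1$, the difference between $F(\hat V)$ and the window average of $F(V_{t_i})$ is the window average of $F'(V_v)V_{t_i}\chi_i$.

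Now average over $B$ and replace the coefficient of $\chi_i$ by $F'(c(y))c(y)$. The error is an average of $n\ell^2$ orthogonal terms, each with second moment at most $C\ell^2$. Its $L^2$ norm is at most $Cn^{-1/2}$. It remains to note that $F(V)-Y=J+D(X)$. ∎

Call $F$ *centred* if $|D(0)|\le1$. For such $F$, define the deterministic quantities
$$K=\{|y|\le\tfrac52:\ |F(c(y))|\le2\},\qquad H=h\vee\sup_K|D'|^{1/(s-1)},\qquad\kappa=\frac{H^{s-1}\ell}{\varepsilon}.$$
The set $K$ is an interval containing $[-1/C,1/C]$. Also $H\le C$ and $\kappa=(\ell/H)(H/h)^s\ge\ell/h$.

Since $D^{(s)}$ is bounded, the Landau–Kolmogorov inequality on $K$ and then Taylor's formula give
$$|D^{(i)}(y)|\le C\big(H+\operatorname{dist}(y,K)\big)^{s-i},\qquad1\le i\le s.\tag{3.3}$$
Write $\mu_j(F)=\mathbb E_{T_j}\zeta_j(F)$.

**Lemma 3.5.** *There is a function $M$ on $[-3,3]$, depending only on the model and $n$, with $1/C\le M\le C$ and Lipschitz constant at most $C$, such that the following holds. Let $F$ be centred, suppose that $y=X_{T_j}$ is within $h$ of $K$, and put $b=D'(y)\ell/\varepsilon$. Then:*

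*(a) $|\mu_j(F)-M(y)b|\le C(\kappa^2+\ell)$;*

*(b) $\mathbb E_{T_j}(\zeta_j(F)-\zeta_j(F^*))^2\le C((\kappa\wedge1)^2+\ell)$;*

*(c) if $|b|\ge\kappa/2$, then $\mu_j(F)\operatorname{sign}(b)\ge(\kappa\wedge1)/C$.*

*Proof.* We condition on $\mathcal F_{T_j}$ throughout. Put $q=D'(y)$, so that $|q|\le C$ and $|q|\le|b|\le C\kappa$. Define
$$G=\frac{\sigma(y)\nabla_jW}{\ell},\qquad\Xi=\frac1\varepsilon\Big(\nabla_jJ+\frac{c(y)}{c'(y)}\nabla_j\chi\Big).$$
The variable $G$ is centred Gaussian, with variance between $1/C$ and $C$. Since $\mathbb E(\nabla_j\chi)^2\le C\varepsilon^2$, (2.1) shows that $\Xi=O_P(1)$. Reversing the signs of the Brownian increments gives
$$(\Xi,G)\overset{d}{=}(\Xi,-G).\tag{3.4}$$

Let $S=\sup|X_v-y|$ over the pair. By (2.1), $\mathbb P(S>H)\le C\ell^2/h^2\le C\ell$. On $\{S\le H\}$, (3.3) gives
$$|D(X_v)-D(y)-q(X_v-y)|\le CH^{s-2}S^2.$$
Combine this with Lemma 3.4, (2.2) and the identity $F'(c(y))c'(y)=1+q$. We obtain
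$$\frac{\nabla_j(F(\hat V)-Y)}{\varepsilon}=(1+q)\Xi+bG+\varrho,\qquad\mathbb E[|\varrho|;S\le H]\le C\Big(\ell+\frac{\kappa\ell}H\Big).\tag{3.5}$$
Also $\mathbb E|\nabla_jY/\ell-G|\le C\ell$. Hence $\zeta^0=\psi((1+q)\Xi+bG)\psi(G)$ satisfies
$$\mathbb E|\zeta_j(F)-\zeta^0|\le C(\ell+\kappa\ell/H)\le C\min(\ell+\kappa^2,\ h\kappa).\tag{3.6}$$
For $F^*$ the function $D$ vanishes on $[-3,3]$, so in the same way $\mathbb E|\zeta_j(F^*)-\psi(\Xi)\psi(G)|\le C\ell$.

Set $M(y)=\mathbb E[\psi'(\Xi)G\psi(G)]$. The integrand is nonnegative and $\Xi=O_P(1)$, which gives the bounds on $M$. Differentiating in $y$ gives the Lipschitz bound, because the heavy-tailed term $\nabla_jJ$ does not depend on $y$.

We shall use the elementary bound
$$|\psi((1+q)x)-\psi(x)|+|\psi'((1+q)x)-\psi'(x)|\le C|q|,\qquad x\in\mathbb R.$$
Expand $\zeta^0$ in $bG$. The constant term has mean zero by (3.4), so $\mathbb E\zeta^0=M(y)b+O(b^2)$. With (3.6), this proves (a).

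Next, $|\zeta^0-\psi(\Xi)\psi(G)|\le C|b|(1+|G|)$. Since all scores are bounded, (b) follows from this and the two $L^1$ approximations.

For (c), (3.4) gives
$$\mathbb E\zeta^0=\tfrac12\mathbb E\Big[\big\{\psi((1+q)\Xi+bG)-\psi((1+q)\Xi-bG)\big\}\psi(G)\Big].$$
The integrand has the sign of $b$. Its modulus is at least $(|b|\wedge1)/C$ on the event $\{|\Xi|\le C,\ 1\le|G|\le2\}$, whose probability is bounded below. If $\kappa\le h^{-1/2}$, the error in (3.6) is $o(\kappa\wedge1)$, and (c) follows.

If $\kappa>h^{-1/2}$, then $|b|\to\infty$, and the left side of (3.5) divided by $b$ equals $G+o_P(1)$. Hence $\mu_j(F)\operatorname{sign}(b)=\frac\pi2\mathbb E|\psi(G)|+o(1)$, which again gives (c). ∎

**Proof of Theorem 3.3.** Fix an error probability $p_0>0$. Constants may now depend on $p_0$, except for $w$.

*Step 1: a good event.* On $\Omega_\lambda$, outside an event of probability at most $p_0$, the following four properties hold.

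**(E1)** *Every cell with left endpoint in $c([-5/2,5/2])$ has $N$ retained pairs.*

Let $I$ be the preimage under $c$ of the closed middle third of the cell, so that $|I|\ge w\ell/(3A)$. Suppose that $X_\tau\in I$, and let $T_j$ be the first start of a pair at or after $\tau+d$. Then $\mathbb E_\tau(U_j-V_\tau)^2\le C\ell^2$. For a large constant $w\ge100A$, pair $j$ is therefore assigned to the cell with probability at least $1/2$. Apply Lemma 5.1 with $\eta=5\ell^2$, and sum over the $O(1/\ell)$ cells.

**(E2)** *The location errors $\xi_j=|U_j-V_{T_j}|$ satisfy $\ell^2\sum_j\xi_j^2\le Cd$.*

This is Markov's inequality, since $\mathbb E\xi_j^2\le Cd$. It implies $\ell^2\sum_j\xi_j\le C\ell$. Call pair $j$ *well placed* if $\xi_j\le\sqrt\varepsilon$. By (E2) and (3.1), at most $C/\ell$ pairs are not well placed.

If a well placed pair is assigned to a cell with left endpoint $v\in c([-5/2,5/2])$, monotonicity gives
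$$|X_{T_j}-c^{-1}(v)|\le C(\xi_j+\ell)=o(h).\tag{3.7}$$

**(E3)** *For every centred $F\in\mathcal N$ and every run with left endpoints in $c(K)$,*
$$\ell^2\Big|\sum_{\mathcal R}\big(\zeta_j(F)-\mu_j(F)\big)\Big|\le C\ell\big(1+(\kappa\wedge1)h^{-3/4}\big).\tag{3.8}$$

First consider the sum with $F^*$ in place of $F$. Over $l$ cells it has at most $Nl$ bounded martingale differences, so its fourth moment is at most $C(Nl)^2$. By Móricz (1976), such a bound for all runs yields the same bound, up to a constant, for the maximum over subruns. The maximum over runs with left endpoints in $[0,A]$ is therefore $O_P(1/\ell)$.

Next consider the centred sum of $\zeta_j(F)-\zeta_j(F^*)$. The pairs that are not well placed contribute $O(1/\ell)$. Over the others, Lemma 3.5(b) bounds the predictable variance by $C\ell^{-2}((\kappa\wedge1)^2+\ell)$.

There are at most $\exp(Ch^{-3/2})$ choices of $F$ and of the run. By Bernstein's inequality for martingales (Freedman, 1975), with probability tending to one all these sums, multiplied by $\ell^2$, are at most
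$$C\ell\big((\kappa\wedge1)+\sqrt\ell\big)h^{-3/4}+C\ell^2h^{-3/2}.$$
Since $\ell\le2h^2$, (3.8) follows.

**(E4)** *We have $|Y|\le h$ on $B_0$. For $t'\in\{0,t\}$, if $|X_{t'}|\le1$ and $B$ is the block containing $t'$, then*
$$\sup_B|\hat V-V_{t'}|\le h,\qquad\big|\langle F^*(\hat V)-Y\rangle_B-J_{t'}\big|\le C\varepsilon.$$

The bounds by $h$ fail with probability at most $C\ell^2/h^2\to0$. This follows from (2.1), Lemma 3.4 and a union bound over the $\ell^2/d$ windows. The last bound follows from Lemma 3.4 and (2.1), since $D=0$ on $[-3,3]$ for $F^*$.

The rest of the proof is deterministic.

*Step 2: $Q(\hat F)\le C$.* Let $F^\circ\in\mathcal N$ be within $\varepsilon$ of $F^*$. For this function $|D|+|D'|\le C\varepsilon$ on $[-3,3]$. Hence $H=h$, $\kappa^2\le2\ell$ and $b=O(\ell)$.

Since $F^\circ$ is increasing, all runs in $Q(F^\circ)$ have their left endpoints in $c(K)$. Lemma 3.5(a) gives $|\mu_j(F^\circ)|\le C\ell$ for their well placed pairs. With (E2)–(E4), this yields $Q(\hat F)\le Q(F^\circ)\le C$.

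The first term of $Q$ and (E4) now give $|\hat F(c(0))|\le Ch$, so $\hat F$ is centred. From here on, $D,K,H,\kappa$ refer to $\hat F$. By (3.8), every run with left endpoints in $c(K)$ satisfies
$$\ell^2\Big|\sum_{\mathcal R}\mu_j(\hat F)\Big|\le C\ell\big(1+(\kappa\wedge1)h^{-3/4}\big).\tag{3.9}$$

*Step 3: $H\le Ch$.* Suppose that $H>h$. By (3.3), there is an interval $K'\subset K$ of length at least $H/C$ on which $D'$ has constant sign and $|D'|\ge H^{s-1}/2$.

Take the cells whose left endpoints lie in the image under $c$ of the middle third of $K'$. By (E1) they contain at least $H/(C\ell^2)$ retained pairs. By (3.7), the well placed ones start in $K'$. Lemma 3.5(c) and (3.9) give
$$H(\kappa\wedge1)\le C\ell+C\ell h^{-3/4}(\kappa\wedge1).$$
The last term can be absorbed, because $\ell h^{-3/4}=o(h)$. Since $\ell=o(h)$, we must have $\kappa<1$. Then $(H/h)^s=H\kappa/\ell\le C$.

*Step 4: $D$ is almost constant on $K$.* We now have $\kappa\le C\ell/h$. Thus $\kappa^2\le C\ell$, and the right side of (3.9) is at most $C\ell$.

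Put $f=MD'\ell/\varepsilon$. Within distance $h$ of $K$, this function is bounded by $C$ and has Lipschitz constant at most $C\kappa/H\le C$. By Lemma 3.5(a), (3.7) and (E2),
$$\Big|\ell^2N\sum_vf(c^{-1}(v))\Big|\le C\ell,$$
where $v$ ranges over the left endpoints of any run as in (3.9).

Since $\ell^2N\asymp\ell$, this is a Riemann sum up to a factor of order one. Its discretization error is $O(\ell)$. Changing variables gives
$$\Big|\int_0^yMc'D'\Big|\le C\varepsilon,\qquad y\in K.$$
The function $1/(Mc')$ is bounded and Lipschitz. Integration by parts therefore gives $\sup_K|D-D(0)|\le C\varepsilon$.

*Step 5: conclusion.* By (E4), each value of $\hat V$ on $B_0$ equals $c(y)$ for some $|y|\le Ah$. At such a point,
$$(\hat F-F^*)(c(y))=D(y)=D(0)+O(\varepsilon).$$
Average over $B_0$, and use (E4) and $Q(\hat F)\le C$. This gives $|D(0)|\le C\varepsilon$, hence $\sup_K|D|\le C\varepsilon$.

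An endpoint $y$ of $K$ satisfies either $|y|=5/2$ or $|y+D(y)|=2$. So $K\supset[-3/2,3/2]$. Since $\hat F'\ge1/A'$, we obtain
$$|\hat c(x)-c(x)|\le A'|D(x)|\le C\varepsilon,\qquad|x|\le1.$$

If $|X_t|\le1$, the values of $\hat V$ on the block containing $t$ lie in $c(K)$, where $|\hat F-F^*|\le C\varepsilon$. The last bound in (E4) then gives $|\hat J_t-J_t|\le C\varepsilon$. ∎

When the jumps are not too active, the perfect filter can be replaced by the feasible one.

**Proposition 3.6.** *Let $r<1$, $rs\ge4$ and $u_n=n^{-\varpi}$, where*
$$\max\Big\{\frac1{2+r},\frac1{4-2r}\Big\}\le\varpi<\frac12.$$
*If $\hat c$ is computed from $\hat Y$ in place of $Y$, then $\sup_{|x|\le1}|\hat c(x)-c(x)|$ still has rate $n^{-1/(2+r)}$ over $\Theta^+$.*

*Proof.* Write $u=u_n$ and $\Gamma=\hat Y-Y$. We have $u\le\varepsilon$ and $u^{2-r}\le n^{-1/2}$. Constants may depend on $\varpi$.

Increments of $Y$ or of $\sqrt A\,W$ exceed $u/2$ with probability smaller than any power of $n$, even given $J$. Their contribution to the expectations below is negligible. Outside these events, $\Delta_i\Gamma=g(\Delta_iY,\Delta_iJ)$, where
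$$g(v,z)=\begin{cases}z,&|z|\le u/2,\\(v+z)1\{|v+z|\le u\}-v,&|z|>u/2.\end{cases}$$
For $|v|\le u/2$ we have $|g(v,z)|\le2(|z|\wedge u)$.

*Step 1: moment bounds.* By (2.1), $\mathbb E(|\Delta_iJ|\wedge u)^p\le Cu^{p-r}/n$ for $p\ge1$. Conditioning on $J$ in the cross term, we see that filtering changes $Z_i$ in $L^1$ by at most
$$C(n^{-1/2}u^{1-r}+u^{2-r})\le Cn^{-1/2}.$$
The second moment of the new $Z_i$ is at most $C(1+nu^{4-r})\le C$. So (3.2) persists, and Lemma 3.4 holds with the extra term $-\langle\Gamma\rangle_B$.

The expected variation of $\Gamma$ over two blocks is at most
$$C\ell^2u^{1-r}\le C\min(\varepsilon,\ell^2).\tag{3.10}$$
This preserves (E4) for $t'=0$, and gives $\mathbb E|\nabla_j\hat Y/\ell-G|\le C\ell$. It remains to verify Lemma 3.5.

*Step 2: freezing the filter.* Let $\Gamma^y$ have increments $g(\sigma(y)\Delta_iW,\Delta_iJ)$. Call a step *large* if $|\Delta_iJ|>u/2$. This has probability at most $Cu^{-r}/n$.

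We have $|g(v,z)-g(v',z)|\le|v-v'|$, plus $u$ if one of the points $\pm u-z$ lies between $v$ and $v'$. A given point lies between $\sigma(y)\Delta_iW$ and $\sigma(y')\Delta_iW$ with probability at most $C|\sigma(y)-\sigma(y')|$. Hence
$$\mathbb E\big[|\Delta_i\Gamma^y-\Delta_i\Gamma^{y'}|\ \big|\ J\big]\le Cu\,|\sigma(y)-\sigma(y')|\,1\{i\text{ large}\}.\tag{3.11}$$

Put $\omega=n^{-1/2}+(\sup_{[t_i,t_{i+1}]}|J-J_{t_i}|\wedge1)$ and $\beta=\max(r,2/3)$. Given $J$ and $\mathcal F_{t_i}$, every $L^p$ norm of $\Delta_iY-\sigma(X_{t_i})\Delta_iW$ is at most $C_pn^{-1/2}\omega$. A given point therefore lies between these two variables with probability at most $C\omega^\beta$. Exchanging them in $g$ costs at most
$$Cu\,\mathbb E[\omega^\beta;\ i\text{ large}]\le Cu(n^{-1/3}u^{-r}+1)/n\le C\ell u^{1-r}/n.$$
Sum this and (3.11) over the pair, with $y=X_{T_j}$ and $y'=X_{t_i}$. Using (2.1) and (3.10), we get $\mathbb E_{T_j}|\nabla_j\Gamma-\nabla_j\Gamma^y|\le C\varepsilon\ell$.

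*Step 3: symmetry.* Replace $\Xi$ by $\Xi'=\Xi-\nabla_j\Gamma^y/\varepsilon$, which is $O_P(1)$. Let $G'$ be $G$ with the Brownian increments of the large steps deleted. Then
$$\mathbb E|G-G'|\le C\ell u^{-r}n^{-1/2}\le C\ell.$$
By Step 2 and (3.10), the expansion (3.5) holds for $\hat Y$ with $(\Xi',G')$. The additional error is $O(\ell+|b|\ell)$ in $L^1$, which is within the stated bound.

Reversing the Brownian increments only on the steps that are not large preserves $\Xi'$ and reverses $G'$. So (3.4) holds for $(\Xi',G')$.

Finally, given $J$, the variable $G'$ is Gaussian with bounded variance and is independent of all the $\Gamma^y$. By (3.11), the new $M$ is therefore still Lipschitz. The remaining arguments for Lemma 3.5 and for $\hat c$ in Theorem 3.3 are unchanged. ∎

## 4 Conclusions

The sizes of the jumps carry information about local volatility, because they tell us where the state is. Without them, smoothness and ellipticity do not suffice for consistency. In the increasing class with $rs\ge4$, the sampled continuous part has minimax rate $n^{-1/(2+r)}$.

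For $1/s<r<\sqrt2$, Proposition 2.4 is polynomially faster than this lower bound. In that range, no choice of kernel, bandwidth or bias correction makes an estimator based on the continuous part competitive. Jumps should be removed from the squared increments but kept in the state variable.

We have not determined the rate when $rs<4$, nor the rate for $\hat Y$ outside the range of Proposition 3.6. Our estimator serves to prove sharpness: it is not adaptive, and it searches a large net.

## 5 Appendix

**Lemma 5.1.** *Let $I\subset[-3,3]$ be a closed interval and $\eta>0$. Let $\tau_1$ be the first time $X$ is in $I$, and $\tau_{i+1}$ the first such time at or after $\tau_i+\eta$. Suppose that each $\tau_i\le1-\eta$ has an associated success event in $\mathcal F_{\tau_i+\eta}$, of probability at least $1/2$ given $\mathcal F_{\tau_i}$. If $4N\le\lambda|I|/\eta-1$, then*
$$\mathbb P(\Omega_\lambda,\ \text{fewer than }N\text{ successes})\le\exp(-N/2).$$

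*Proof.* The intervals $[\tau_i,\tau_i+\eta)$ cover the time spent in $I$. On $\Omega_\lambda$ there are thus at least $4N$ trials by time $1-\eta$. Count missing trials as successes, and apply the Azuma–Hoeffding inequality to the first $4N$. ∎

**Lemma 5.2.** *Let $c=3+\arctan$, $a=c'/4$ and $T_0\in(0,1]$. There are $\lambda,p,z_0>0$ with the following property. Let $\nu$ be finite, symmetric and supported in $[-z_0,z_0]$, with $\int z^2\,d\nu\le4$. Let $|X_0|\le1/2$ and $T\in[T_0,1]$. Then, with probability at least $p$, we have $|X_T|\le1/2$ and the occupation density of $X$ during $[0,T]$ is at least $\lambda$ on $[-4,4]$.*

*Proof.* We use the following consequence of Menozzi, Pesce and Zhang (2021, Theorem 1.2). Consider a uniformly elliptic scalar diffusion whose coefficients are measurable in time, and bounded together with two space derivatives. Its transition density over a time $v\le1$ is at most $Cv^{-1/2}$. Its derivatives in the initial and terminal points are at most $Cv^{-1}$. The constant depends only on the bounds on the coefficients.

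This applies to $Y$ given $J$. Averaging over $J$, the transition density of $X$ has $C^{1/2}$ norm at most $Cv^{-3/4}$ in each variable, uniformly in $\nu$.

Let $P_v$ be the semigroup of $X$. For a smooth probability density $\phi$, put $f=\phi(\cdot-y)-\phi(\cdot-y')$. Then
$$\|P_v(fg)\|_\infty\le Cv^{-3/4}|y-y'|^{1/2}\|g\|_{C^{1/2}},\qquad\|P_v(fg)\|_{C^{1/2}}\le Cv^{-3/4}\|g\|_\infty.$$
Expand the sixth moment over ordered times and apply these two bounds alternately. This gives
$$\mathbb E\Big(\int_0^Tf(X_v)\,dv\Big)^6\le C|y-y'|^{3/2}.$$
Also $\mathbb E\int_0^T\phi(X_v-y)\,dv\le C$. Apply Kolmogorov's criterion, and let $\phi$ tend to a Dirac mass. It follows that $X$ has a continuous occupation density, whose law is tight in $C[-5,5]$ uniformly in $\nu$, $X_0$ and $T$.

Suppose that the lemma fails along a sequence with $\lambda,p,z_0\to0$. Pass to a subsequence along which $X_0$ and $T$ converge and $\int z^2\,d\nu\to\beta$. The generators converge uniformly on $C^3_c$. So $X$ converges in law to the diffusion with drift $a$ and variance $c+\beta$ (Jacod and Shiryaev, 2003, Theorem IX.4.8). By tightness, the occupation densities converge jointly with it.

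With positive probability, the limit covers $[-5,5]$ and ends in $(-1/2,1/2)$. Its occupation density is then positive on $[-4,4]$. The portmanteau theorem contradicts the choice of the sequence. ∎

## References

[S] Preliminary manuscript on threshold kernel estimation of local volatility with Lévy jumps; apparently an early version of Mancini and Renò (2011).

Bandi, F. and T. Nguyen (2003). On the functional estimation of jump-diffusion models. *J. Econometrics* 116, 293–328.

Florens-Zmirou, D. (1993). On estimating the diffusion coefficient from discrete observations. *J. Appl. Probab.* 30, 790–804.

Freedman, D. (1975). On tail probabilities for martingales. *Ann. Probab.* 3, 100–118.

González Cázares, J. and J. Ivanovs (2021). Recovering Brownian and jump parts from high-frequency observations of a Lévy process. *Bernoulli* 27. arXiv:2003.05363.

Hoffmann, M. (1999). $L_p$ estimation of the diffusion coefficient. *Bernoulli* 5, 447–481.

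Jacod, J. and M. Reiß (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Ann. Statist.* 42, 1131–1144.

Jacod, J. and M. Rosenbaum (2013). Quarticity and other functionals of volatility: efficient estimation. *Ann. Statist.* 41, 1462–1484.

Jacod, J. and A. Shiryaev (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

Kim, J., J. Park and B. Wang (2021). Estimation of volatility functions in jump diffusions using truncated bipower increments. *Econometric Theory* 37, 926–958.

Liu, Y. (2026). Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542.

Mancini, C. and R. Renò (2011). Threshold estimation of Markov models with jumps and interest rate modeling. *J. Econometrics* 160, 77–92.

Menozzi, S., A. Pesce and X. Zhang (2021). Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. *J. Differential Equations* 272, 330–369.

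Móricz, F. (1976). Moment inequalities and the strong laws of large numbers. *Z. Wahrsch. Verw. Gebiete* 35, 299–314.

Schilling, R. and J. Wang (2011). On the coupling property of Lévy processes. *Ann. Inst. H. Poincaré Probab. Statist.* 47, 1147–1159.

Schmisser, E. (2013). Non parametric estimation of the diffusion coefficients of a diffusion with jumps. arXiv:1311.6435.

Todorov, V. and G. Tauchen (2012). The realized Laplace transform of volatility. *Econometrica* 80, 1105–1127.
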